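\documentclass[12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\nb}{\bar{n}}
\newcommand{\nth}{n_{\mathrm{th}}}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kebr}[1]{|#1\rangle\langle #1|}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\tr}[1]{\mathrm{Tr}\left\{#1\right\}}

\begin{document}

\begin{frontmatter}

\title{Optimal feedback protection of a photon-number state against weak decoherence on the infinite dimensional Fock space}
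\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well feedback can hold a state of $\nb\geq1$ photons in a weakly damped cavity, with no truncation of the Fock space. The cavity is probed by a stream of atoms, with detection errors and a fixed delay, and is driven by coherent pulses. Suppose that the detector is informative and that the measurement angles satisfy a Diophantine condition, as almost all angles do. Then, as the damping $\kappa$ per time-step tends to zero, the least long-run infidelity over all feedback laws is asymptotic to $C_*\kappa\ln(1/\kappa)$. The constant $C_*$ is explicit, the temperature is arbitrary, and real pulses with any prescribed amplitude bound suffice. We also prove that a perfect measurement does worse. If the photon number is measured projectively at every step and the pulses are bounded, the least infidelity is asymptotic to $\sqrt{\nb\kappa}$ at zero temperature, and it tends to $\nth/(1+\nth)$ in a bath with $\nth>0$ thermal photons. The obstruction is a logarithmic Lyapunov function. The weak measurement avoids it by an interference between two pulses, which pushes the photon number downwards.
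\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:int}
This paper concerns the protection of a photon-number state $\ket{\nb}$ against decoherence by measurement-based feedback. The system is a controlled Markov process (Equation~\eqref{eqn:markov}) on the density operators of the Fock space $\cH$. Photons are exchanged with the environment at a small rate $\kappa$, so that no controller can achieve convergence to the target. We ask for the smallest time-averaged infidelity that any controller can achieve, and we find its leading term as $\kappa\to0$.

The physical system is the photon box (see~\cite{Haroche2006}). Atoms cross a microwave cavity one at a time, and each performs a weak Quantum Non-Demolition (QND) measurement of the photon number. A coherent pulse is injected between atoms. This loop was proposed in~\cite{Mirrahimi2009,Dotsenko2009} and realized in~\cite{Sayrin2011}, with the aim of preparing photon-number states and of reversing the quantum jumps caused by the environment.

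The convergence theory of the loop leaves the environment out. For a truncated Fock space, almost sure convergence is proved in~\cite{Mirrahimi2009}, and in~\cite{Amini2013} with detection errors and delays. The effect of damping is assessed by simulation and experiment~\cite{Dotsenko2009,Amini2013}. For other finite dimensional systems there are results on exponential stabilization~\cite{Cardona2020} and on the robustness of given controllers~\cite{Liang2025}; see~\cite{Liang2026} for a review. On the full Fock space, and without damping, Somaraju, Mirrahimi and Rouchon~\cite{Somaraju2011} prove semi-global approximate stabilization by means of a Lyapunov function that grows like $\ln n$. Convergence with a different actuator, again in an ideal cavity, is proved in~\cite{Silveira2015}. We know of no earlier result that identifies the best performance of the damped loop.

We prove two theorems. Theorem~\ref{the:main} assumes an informative detector and a Diophantine condition on the measurement angles. It states that the optimal infidelity is asymptotic to
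\begin{equation*}
\left(\frac{(1+\nth)\nb}{I_-}+\frac{\nth(\nb+1)}{I_+}\right)\kappa\ln\frac1\kappa .
\end{equation*}
Here $\nth$ is the thermal photon number, and $I_\pm$ is the relative entropy of one detector reading in the state $\ket{\nb\pm1}$ with respect to one in the state $\ket{\nb}$. Neither the delay nor the bound on the pulses enters this expression.

Theorem~\ref{the:ideal} replaces the atoms by an ideal photon counter, applied at every step, and keeps the pulses bounded. On a truncated space this lowers the optimal infidelity to $O(\kappa)$. On the full space it raises it, to $\sqrt{\nb\kappa}$ at zero temperature. At positive temperature the optimal fidelity tends to $1/(1+\nth)$ and not to $1$. Thus noisy, delayed atoms protect the state far better than a perfect counter does.

The factor $\ln(1/\kappa)/I_\pm$ is a detection delay, and is familiar from classical change-point theory~\cite{Page1954,Lorden1971}. An expression of the same form gives the error in filtering a slow, uncontrolled, finite Markov chain~\cite{Khasminskii1996}. We borrow Page's test and the change-of-measure argument from that theory. Two further things have to be proved here. One is that coherent probing cannot shorten the delay to leading order. The other is that a detected jump can be repaired at bounded mean cost on the infinite ladder of Fock states. Theorem~\ref{the:ideal} shows that the latter fails for an ideal counter. Its proof turns the logarithmic weights of~\cite{Somaraju2011} into an obstruction valid for all bounded feedback laws. A related loss of trajectories, for one strategy based on strong measurements, was observed numerically in~\cite{Porotti2022}.

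\subsection{Outline}
Section~\ref{sec:defs} describes the model and collects some elementary estimates. Section~\ref{sec:main} states the two theorems, explains the ideas, and gives the proofs as a sequence of lemmas. The last section lists what remains open.

\section{Definitions and System Description}\label{sec:defs}
\subsection{Notation}
Let $\ket{n}$, $n\geq0$, be the Fock basis of $\cH$, let $a$ be the annihilation operator, and let $N=a^\dagger a$. A \emph{state} is a density operator $\rho$ on $\cH$. Its \emph{populations} $\bra{n}\rho\ket{n}$ form the law of $N$, and $\iprod{X}=\tr{\rho X}$. The trace norm is written $\|\cdot\|_1$. The target is $\bar\rho=\kebr{\nb}$ with $\nb\geq1$, and the \emph{infidelity} of $\rho$ is $1-\bra{\nb}\rho\ket{\nb}$.

All parameters other than $\kappa$ are fixed, and $\kappa$ is small. Positive constants $c,C$ may depend on the fixed parameters and may change from line to line. They do not depend on $\kappa$, on the feedback or on the initial state. We put $L=\ln(1/\kappa)$, and write $O(\kappa^\infty)$ for a quantity that is $O(\kappa^p)$ for every $p$.

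\subsection{Damping}
During one time-step the environment acts by the channel $\bbT=e^{\kappa\cL}$, where
\begin{equation*}
\cL\rho=(1+\nth)\left(a\rho a^\dagger-\tfrac12\{a^\dagger a,\rho\}\right)+\nth\left(a^\dagger\rho a-\tfrac12\{aa^\dagger,\rho\}\right)
\end{equation*}
and $\nth\geq0$. We use the following standard facts, which come from the expansion of $\bbT$ in quantum jumps~\cite[Ch.~4]{Haroche2006}.

The populations evolve by themselves, as the law of the birth and death chain with generator
\begin{equation}\label{eqn:G}
Gw(n)=(1+\nth)\,n\,\big(w(n-1)-w(n)\big)+\nth(n+1)\big(w(n+1)-w(n)\big),
\end{equation}
run for a time $\kappa$. Its jump rates at the target are
\begin{equation*}
\gamma_-=(1+\nth)\nb,\qquad \gamma_+=\nth(\nb+1),\qquad \gamma=\gamma_-+\gamma_+ .
\end{equation*}
Moreover $\bbT=\sum_{j\in\bbZ}\bbT_j$, where $\bbT_j$ is completely positive and its Kraus operators map each $\ket{n}$ to a multiple of $\ket{n+j}$. In particular $\bbT$ commutes with conjugation by $e^{itN}$. One of the Kraus operators of $\bbT_0$ is the no-jump operator $\exp\{-\frac\kappa2((1+2\nth)N+\nth)\}$.

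\subsection{Discrete-time Markov process}
As in~\cite{Somaraju2011}, an atom has the measurement operators
\begin{equation*}
M_g=\cos(\theta+N\phi),\qquad M_e=\sin(\theta+N\phi),
\end{equation*}
and we write $\phi_n=\theta+n\phi$. Detection errors are modelled as in~\cite{Amini2013}. An atom in level $s\in\{g,e\}$ produces the \emph{reading} $y$, in a finite set $Y$, with probability $\eta_{y,s}$. This covers perfect, wrong and missed detections. Readings with $\eta_{y,g}=\eta_{y,e}=0$ are removed from $Y$. Set
\begin{equation*}
\bbM_y(\rho)=\sum_{s}\eta_{y,s}M_s\rho M_s,\qquad p_n(y)=\eta_{y,g}\cos^2\phi_n+\eta_{y,e}\sin^2\phi_n .
\end{equation*}
A pulse $\alpha\in\bbC$ acts by $D_\alpha=\exp(\alpha a^\dagger-\alpha^*a)$. Step $k$ consists of damping, one atom and one pulse:
\begin{equation}\label{eqn:markov}
\rho_{k+1/2}=\frac{\bbM_{y_k}(\bbT\rho_k)}{\tr{\bbM_{y_k}(\bbT\rho_k)}},\qquad \rho_{k+1}=D_{\alpha_k}\rho_{k+1/2}D_{\alpha_k}^\dagger .
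\end{equation}
The denominator is the conditional probability of the reading $y_k$.

\begin{definition}
A \emph{feedback} with delay $d\geq0$ chooses $\alpha_k$ as a measurable function of $y_0,\ldots,y_{k-d}$ and of an independent random seed. Given a feedback and an initial state, let $f_k=1-\bbE\bra{\nb}\rho_k\ket{\nb}$ and
\begin{equation*}
\underline J=\liminf_{K\to\infty}\frac1K\sum_{k<K}f_k,\qquad \overline J=\limsup_{K\to\infty}\frac1K\sum_{k<K}f_k .
\end{equation*}
\end{definition}
This includes every controller based on a quantum filter and, for $d=0$, every state feedback. For a fixed feedback, $f_k$ is a $1$-Lipschitz function of $\rho_0$ in trace norm. A bound on $\underline J$ or $\overline J$ that holds for all initial states with $\iprod{N}<\infty$ therefore holds for all initial states, and we assume $\iprod{N}<\infty$ from now on.

While no pulse is applied, the readings and the populations are those of a classical hidden Markov model: $N$ follows~\eqref{eqn:G}, and each reading is drawn from $p_N$.

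\subsection{Some useful estimates}
Let $\rho\geq0$ have trace at most $1$, let $0\leq X\leq1$, and let $\Pi$ be an orthogonal projector. Then
\begin{align}
\|\rho-X\rho X\|_1&\leq2\sqrt{\tr{\rho(1-X^2)}},\label{eqn:gentle}\\
\rho&\leq2\,\Pi\rho\Pi+2(1-\Pi)\rho(1-\Pi).\label{eqn:pinch}
\end{align}
The first is the gentle operator lemma~\cite[Sec.~9.4]{Wilde2017}. The second restates $(2\Pi-1)\rho(2\Pi-1)\geq0$. Taking for $X$ the no-jump operator gives
\begin{equation}\label{eqn:dampSmall}
\|\bbT\rho-\rho\|_1\leq C\sqrt{\kappa\iprod{N+1}}.
\end{equation}

Next let $w(n)$ be eventually constant, and suppose that
\begin{equation*}
\sqrt{n+1}\,|w(n+1)-w(n)|\leq\min\{z(n),z(n+1)\}.
\end{equation*}
Since $2|\bra{n}\rho\ket{n+1}|\leq\bra{n}\rho\ket{n}+\bra{n+1}\rho\ket{n+1}$, the states $D_{t\alpha}\rho D_{t\alpha}^\dagger$ satisfy
\begin{equation}\label{eqn:comm}
\left|\frac{d}{dt}\iprod{w(N)}\right|\leq2|\alpha|\iprod{z(N)} .
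\end{equation}

\begin{lemma}\label{lem:mom}
Suppose $|\alpha_k|\leq\bar\alpha$ for all $k$. For each integer $p\geq1$, the moments $X_k=\bbE\,\tr{\rho_k(N+1)^p}$ satisfy $X_k^{1/2p}\leq X_0^{1/2p}+C_pk$. Also $\limsup_k\bbE\,\tr{\rho_kN}\leq C\kappa^{-2}$.
\end{lemma}
\begin{proof}
The measurement preserves the mean of every function of $N$. From~\eqref{eqn:G},
\begin{equation}\label{eqn:Gp}
G(n+1)^p=-p(n+1)^p+O((n+1)^{p-1})\leq C_p,
\end{equation}
so damping adds at most $C_p\kappa$ to $X_k\geq1$. For a pulse, apply~\eqref{eqn:comm} with $w=(\min\{n,R\}+1)^p$ and $z=C_pw^{1-1/2p}$, use Jensen's inequality, and let $R\to\infty$. This proves the first claim.

A pulse adds at most $\bar\alpha$ to $(\bbE\iprod{N})^{1/2}$, because $D_\alpha^\dagger aD_\alpha=a+\alpha$. Damping maps $\iprod{N}$ to $e^{-\kappa}\iprod{N}+(1-e^{-\kappa})\nth$. The second claim follows.
\end{proof}

\section{Main Results}\label{sec:main}
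We use two assumptions.
\begin{enumerate}
\item[A1] The detector is informative: $\eta_{y,g}\neq\eta_{y,e}$ for some $y$.
\item[A2] There are $c_0,\nu>0$ such that $|\cos^2\phi_n-\cos^2\phi_m|\geq c_0m^{-\nu}$ whenever $0\leq n<m$.
\end{enumerate}
\begin{remark}
Assumption A2 is a quantitative version of the non-degeneracy assumed in~\cite{Somaraju2011}. We have
\begin{equation}\label{eqn:gap}
|\cos^2\phi_n-\cos^2\phi_m|=|\sin((m-n)\phi)\,\sin(2\theta+(m+n)\phi)| .
\end{equation}
By the Borel--Cantelli lemma, A2 holds for every $\theta$ and almost every $\phi$. At the mid-fringe setting $\phi_{\nb}=\pi/4$, it holds whenever $\phi/\pi$ is irrational and not a Liouville number. This includes the value $\phi=3/10$ used in~\cite{Mirrahimi2009}, since $\pi$ is not a Liouville number~\cite{Mahler1953}.
\end{remark}

By A1 and A2 the laws $p_n$ are distinct. Equation~\eqref{eqn:gap} for the pair $\nb\pm1$ shows that $\sin2\phi_{\nb}\neq0$, so $p_{\nb}(y)>0$ for all $y$. Hence
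\begin{equation*}
I_\pm=\sum_yp_{\nb\pm1}(y)\ln\frac{p_{\nb\pm1}(y)}{p_{\nb}(y)}\qquad\text{and}\qquad C_*=\frac{\gamma_-}{I_-}+\frac{\gamma_+}{I_+}
\end{equation*}
are positive and finite.

\begin{theorem}\label{the:main}
Suppose A1 and A2 hold. Fix $\nb\geq1$, $\nth\geq0$, a delay $d\geq0$ and a bound $\bar\alpha>0$. There is a constant $C$ such that the following holds for all small $\kappa>0$.
\begin{enumerate}
\item[(a)] For every feedback, with complex pulses of any size, and every initial state,
\begin{equation*}
\underline J\geq C_*\kappa\ln\frac1\kappa-C\kappa\ln\ln\frac1\kappa .
\end{equation*}
\item[(b)] There is a feedback, depending on $\kappa$, with real pulses $|\alpha_k|\leq\bar\alpha$, such that for every initial state
\begin{equation*}
\overline J\leq C_*\kappa\ln\frac1\kappa+C\kappa .
\end{equation*}
\end{enumerate}
\end{theorem}

By the \emph{ideal counter} we mean the process~\eqref{eqn:markov} with $d=0$, $Y=\{0,1,2,\ldots\}$ and $\bbM_y(\rho)=\kebr{y}\rho\kebr{y}$.

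\begin{theorem}\label{the:ideal}
Consider the ideal counter, with $\nb\geq1$ and complex pulses $|\alpha_k|\leq\bar\alpha$. Let
\begin{equation*}
J_{\mathrm{id}}=\frac{\nth}{1+\nth}\ \text{ if }\nth>0,\qquad J_{\mathrm{id}}=\sqrt{\nb\kappa}\ \text{ if }\nth=0 .
\end{equation*}
As $\kappa\to0$, we have $\underline J\geq(1-o(1))J_{\mathrm{id}}$, uniformly over feedback laws and initial states. Some feedback achieves $\overline J\leq(1+o(1))J_{\mathrm{id}}$ from every initial state.
\end{theorem}

\subsection{Overview of Proof}
A pulse damages the target state, so a good controller seldom applies a pulse of appreciable size. After a jump to $\ket{\nb\pm1}$, about $L/I_\pm$ readings are needed before the record is rare enough to permit one. Until then the state stays where it is. This gives Theorem~\ref{the:main}(a) (Lemmas~\ref{lem:rare}--\ref{lem:count}).

For part (b), Page's test detects jumps with this delay, and the difficulty lies in the repair. An isolated pulse moves the photon number up as readily as down. We use two pulses, the second depending on the reading of an atom sent between them. Their amplitudes interfere and create a downward drift with an exponential Lyapunov function (Lemma~\ref{lem:drift}).

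The sign of the second pulse depends on the photon number, which must therefore be estimated. The laws $p_n$ accumulate, so no fixed number of readings can do this for all $n$. We run a cascade of procedures designed for larger and larger photon numbers (Lemmas~\ref{lem:stage} and~\ref{lem:cascade}). Each leaves the target almost untouched, and each is needed so rarely that the total mean cost is bounded.

For the ideal counter, a logarithmic function of $N$ cannot be lowered on average by any pulse (Lemma~\ref{lem:subharm}). Only the damping can lower it, and only while $N>\nb$. This forces the system to spend time above the target.

\subsection{Proof of the lower bound}
\begin{lemma}\label{lem:rare}
Every feedback satisfies $\bbE\min\{|\alpha_k|^2,1\}\leq C(f_k+f_{k+1}+\kappa)$.
\end{lemma}
\begin{proof}
The sum of the rank-one projectors $\bar\rho$ and $D_\alpha^\dagger\bar\rho D_\alpha$ has norm $1+|\bra{\nb}D_\alpha\ket{\nb}|$. The mean infidelity of $\rho_{k+1/2}$ is at most $f_k+\gamma\kappa$. Evaluating the sum of projectors in this state gives
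\begin{equation*}
\bbE\big[1-|\bra{\nb}D_{\alpha_k}\ket{\nb}|\big]\leq f_k+\gamma\kappa+f_{k+1}.
\end{equation*}
The continuous function $|\bra{\nb}D_\alpha\ket{\nb}|$ equals $1-(\nb+\frac12)|\alpha|^2+O(|\alpha|^4)$ near $0$ and vanishes at infinity. It is less than $1$ for $\alpha\neq0$, since $D_\alpha$ then has no eigenvector. So it is at most $1-c\min\{|\alpha|^2,1\}$.
\end{proof}

Let $m=\lceil L^2\rceil$, and call a pulse \emph{large} if $|\alpha|>m^{-3}$. Let $A_k$ be the event that one of $\alpha_k,\ldots,\alpha_{k+m-1}$ is large. On $A_k$, let $\tau_k$ be the least $j\geq1$ for which $\alpha_{k+j-1}$ is large. Off $A_k$, let $\tau_k=m$.

The \emph{past} at step $k$ consists of the seed and $y_0,\ldots,y_{k-1}$. Let $\bbP^k_n$ be the probability under which the past has its true law, while $y_k,y_{k+1},\ldots$ are independent of it and of each other, with law $p_n$. The pulses are computed from these readings by the same feedback.

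\begin{lemma}\label{lem:delay}
Suppose $\underline J\leq\kappa L^2$, and let $K\to\infty$ along a sequence on which $K^{-1}\sum_{k<K}f_k\to\underline J$. For large $K$,
\begin{equation*}
\frac1K\sum_{k<K}\bbE^k_{\nb\pm1}[\tau_k]\geq\frac{L}{I_\pm}-C\ln L .
\end{equation*}
\end{lemma}
\begin{proof}
The true conditional law of $y_j$ is the mixture of the $p_n$ weighted by the populations of $\bbT\rho_j$. Its mean total variation distance from $p_{\nb}$ is at most $f_j+\gamma\kappa$. Replacing these conditional laws one at a time, and then using Lemma~\ref{lem:rare} and Markov's inequality, we get
\begin{equation*}
\bbP^k_{\nb}(A_k)\leq\bbP(A_k)+\sum_{j=k}^{k+m-1}(f_j+\gamma\kappa)\leq Cm^6\sum_{j=k}^{k+m}(f_j+\kappa).
\end{equation*}
Now draw $k$ uniformly from $\{0,\ldots,K-1\}$, include it in the past, and drop it from the notation. For large $K$ we obtain $\bbP_{\nb}(A)\leq C\kappa L^{16}$.

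Let $x=\bbE_{\nb\pm1}[\tau]$. Stop the record after $\tau$ new readings. By Wald's identity, the relative entropy of its law under $\bbP_{\nb\pm1}$ with respect to its law under $\bbP_{\nb}$ is $I_\pm x$. The stopped record determines $A$, and $\bbP_{\nb\pm1}(A)\geq1-x/m$. Monotonicity of relative entropy gives
\begin{equation*}
I_\pm x\geq\bbP_{\nb\pm1}(A)\ln\frac1{\bbP_{\nb}(A)}-\ln2\geq\Big(1-\frac xm\Big)(L-C\ln L)-\ln2 .
\end{equation*}
Thus $(I_\pm+1/L)x\geq L-C\ln L$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:count}
For $t\geq m$,
\begin{equation*}
f_t\geq\sum_{j=1}^{m-1}\sum_\pm\Big(\gamma_\pm\kappa\,\bbP^{t-j}_{\nb\pm1}(\tau_{t-j}>j)-Cm^{-2}(\kappa+f_{t-j})\Big).
\end{equation*}
\end{lemma}
\begin{proof}
Write $\bbE\rho_t$ as a sum over records, and expand each $\bbT$ as $\sum_i\bbT_i$. All terms are positive operators. Fix $j$ and a sign, and let $k=t-j$. Keep the terms that have $\bbT_{\pm1}$ at step $k$, have $\bbT_0$ at steps $k+1,\ldots,t-1$, and have no large pulse at steps $k,\ldots,t-1$. Different choices of $j$ and of the sign give disjoint sets of terms.

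Let $\Pi=\kebr{\nb\pm1}\leq1-\bar\rho$. The kept terms contribute at least $\bbE\,\tr{B\,\bbT_{\pm1}\rho_k}$ to $f_t$. Here $B$ depends on the past, and is obtained from $\Pi$ by $j$ backward steps
\begin{equation*}
(X_y)_{y\in Y}\longmapsto\bbT_0^*\sum_y\bbM_y^*\Big(\mathbf 1_{\{|\alpha|\leq m^{-3}\}}D_\alpha^\dagger X_yD_\alpha\Big).
\end{equation*}
In this formula $\alpha$ is the pulse prescribed by the record, and $\bbT_0^*$ is omitted at step $k$.

Let $B_0$ be obtained in the same way with the operators $D_\alpha$ deleted. All intermediate operators are then multiples of $\Pi$ by numbers in $[0,1]$, and
\begin{equation*}
B_0=q^{j-1}\,\bbP^k_{\nb\pm1}(\tau_k>j\mid\text{past})\,\Pi ,
\end{equation*}
where $\bbT_0^*\Pi=q\Pi$ and $q\geq1-C\kappa$. Each backward step is positive and subunital, so on self-adjoint operators it does not increase the maximum norm. Since $\|D_\alpha^\dagger\Pi D_\alpha-\Pi\|\leq C|\alpha|$, induction gives $\|B-B_0\|\leq Cm^{-2}$. Finally,
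\begin{equation*}
\tr{\Pi\,\bbT_{\pm1}\rho_k}=(\gamma_\pm\kappa+O(\kappa^2))\bra{\nb}\rho_k\ket{\nb},\qquad \bbE\,\tr{\bbT_{\pm1}\rho_k}\leq\gamma\kappa+f_k .
\end{equation*}
The claim follows, because $\kappa m\leq m^{-2}$ for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}(a)]
We may assume $\underline J\leq\kappa L^2$. Average Lemma~\ref{lem:count} over $t$, and use $\sum_{j=1}^{m-1}\bbP(\tau>j)=\bbE\tau-1$. The error terms add up to at most $Cm^{-1}(\kappa+\underline J)\leq C\kappa$. Lemma~\ref{lem:delay} then gives $\underline J\geq C_*\kappa L-C\kappa\ln L$.
\end{proof}

\subsection{Construction and properties of the Lyapunov function}
By A1 there are real numbers $v_y$ with $\sum_y\eta_{y,g}v_y=1$ and $\sum_y\eta_{y,e}v_y=-1$. They satisfy $\sum_yp_n(y)v_y=\cos2\phi_n$.

A \emph{probe} with amplitude $\epsilon$ and gain $\zeta=\pm\frac14$ is the following sequence. Apply the pulse $\epsilon$, let $y$ be the reading of the next atom, let $d$ more atoms pass, and apply the pulse $\zeta v_y\epsilon$.

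Consider a probe without damping, started in $\ket{n}$. Let $s_0,\ldots,s_d$ be the levels of the $d+1$ atoms, and let $\mu(n)$ be the eigenvalue of $M_{s_d}\cdots M_{s_0}$ on $\ket{n}$. To first order in $\epsilon$, the final amplitude on $\ket{n\pm1}$ is
\begin{equation*}
\epsilon\,\bra{n\pm1}a^\dagger-a\ket{n}\,\big(\mu(n\pm1)+\zeta v_y\,\mu(n)\big).
\end{equation*}
Square this, multiply by $\eta_{y,s_0}$, and sum over $y,s_0,\ldots,s_d$. In the cross term the first atom contributes $\cos(\phi_n+\phi_{n\pm1})$ and each other atom contributes $\cos\phi$. To leading order, the probabilities of moving up and down are therefore $\epsilon^2(n+1)Q_+(n)$ and $\epsilon^2nQ_-(n)$, where
\begin{equation*}
Q_\pm(n)=1+\zeta^2\sum_yp_n(y)v_y^2+2\zeta\cos^d\phi\,\cos(2\phi_n\pm\phi).
\end{equation*}
We have $\frac12\leq Q_\pm\leq C$. Choose the sign of $\zeta=\zeta_n$ so that
\begin{equation}\label{eqn:bias}
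Q_-(n)-Q_+(n)=|\cos^d\phi\,\sin\phi\,\sin2\phi_n| ,
\end{equation}
and set
\begin{equation*}
\mathcal Aw(n)=(n+1)Q_+(n)\big(w(n+1)-w(n)\big)+nQ_-(n)\big(w(n-1)-w(n)\big).
\end{equation*}

\begin{lemma}\label{lem:drift}
There are $\lambda>0$ and a function $W$, with $W(\nb)=0$ and $ce^{\lambda n}\leq W(n)\leq Ce^{\lambda n}$ for $n\neq\nb$, with the following property. Let $R$ be a large integer, $\epsilon=R^{-2}$ and $W_R(n)=W(\min\{n,R+1\})$. If $n\leq R$ and $n\neq\nb$, an undamped probe with gain $\zeta_n$ started in $\ket{n}$ ends with
\begin{equation*}
\bbE\iprod{W_R(N)}\leq(1-c\epsilon^2)W(n).
\end{equation*}
\end{lemma}
\begin{proof}
By A2, $\phi/\pi$ is irrational. Hence $\cos\phi\sin\phi\neq0$ and $|\sin2\phi_n|+|\sin2\phi_{n+1}|\geq|\sin2\phi|>0$. Put
\begin{equation*}
r_n=\frac{(n+1)Q_+(n)}{nQ_-(n)}.
\end{equation*}
By~\eqref{eqn:bias}, $r_n\leq2$ and $r_nr_{n+1}\leq r<1$ for all large $n$. Choose $\lambda>0$ with $re^{2\lambda}<1$. For $n>\nb$ define
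\begin{equation*}
W(n)-W(n-1)=\sum_{j\geq n}r_n\cdots r_{j-1}\,e^{\lambda j},
\end{equation*}
the empty product being $1$. This increment lies between $e^{\lambda n}$ and $Ce^{\lambda n}$, and $\mathcal AW(n)=-nQ_-(n)e^{\lambda n}$. For $n<\nb$, let $W(n)$ be the mean hitting time of $\nb$ for the chain with generator $\mathcal A$, so that $\mathcal AW(n)=-1$. Then $W$ has the stated size, and $\mathcal AW\leq-cW$ away from $\nb$.

Expand both pulses of the probe in powers of $\epsilon$. The term of order $l$ in the final vector is supported on $N\leq n+l$. Since $(n+l)!/n!\leq(R+1)^l\,l!$, its norm is at most $(C\epsilon\sqrt R)^l/\sqrt{l!}$. The operator $W_R(N)-W(n)$ annihilates the term of order zero, and has norm at most $Ce^{\lambda(n+l)}$ on $N\leq n+l$. Therefore
\begin{equation*}
\bbE\iprod{W_R(N)}=W(n)+\epsilon^2\mathcal AW(n)+O(\epsilon^3R^{3/2}e^{\lambda n}).
\end{equation*}
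The last term is negligible for large $R$, because $\epsilon R^{3/2}\to0$.
\end{proof}

We now restore the damping and estimate $n$ from the readings. Let $T=\lceil R^{2\nu+2}\rceil$. Given $T$ readings, the \emph{estimate} $\hat n$ is the $n\in\{0,\ldots,R\}$ for which $\cos2\phi_n$ is nearest to the empirical mean of $v_y$. If the readings are independent with law $p_n$ and $n\leq R$, then A2 and Hoeffding's inequality give
\begin{equation}\label{eqn:hoef}
\bbP(\hat n\neq n)\leq2e^{-cR^2}.
\end{equation}
An \emph{$R$-block} has three parts.
\begin{enumerate}
\item Wait $T$ steps. These readings are never used.
\item Compute $\hat n$ from the next $T$ readings, and wait $d$ more steps.
\item If $\hat n\neq\nb$, apply a probe with amplitude $R^{-2}$ and gain $\zeta_{\hat n}$. Otherwise wait for the same number of steps.
\end{enumerate}
An \emph{$R$-stage} is a succession of $R^6$ such blocks. Its pulses are real, and are bounded by $\bar\alpha$ when $R$ is large.

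\begin{lemma}\label{lem:stage}
There are $c>0$ and positive integers $b,R_0$ such that, if $R\geq R_0$ and $\kappa^{1/4}R^b\leq1$, an $R$-stage lasts at most $R^b$ steps and has the following properties, with $\delta(R)=R^b(e^{-cR}+\kappa^{1/4})$.
\begin{enumerate}
\item[(i)] From any state supported on $N\leq R/2$, it ends with $\bbP(N\neq\nb)\leq\delta(R)$, and with $\bbP(N>l)\leq R^be^{-cl}$ for $\nb\leq l\leq R$.
\item[(ii)] From $\bar\rho$, the mean infidelity is at most $\delta(R)$ at every step.
\end{enumerate}
\end{lemma}
\begin{proof}
For (ii), the state remains $\bar\rho$ unless the chain~\eqref{eqn:G} jumps or an estimate is wrong. This has probability at most $\gamma\kappa R^b+2R^6e^{-cR^2}$.

For (i), first consider one block started in $\ket{n}$ with $n\leq R$. Compare it with a block that has no damping and uses the correct estimate. By~\eqref{eqn:dampSmall} and~\eqref{eqn:hoef}, the two final laws of $N$ are within total variation distance
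\begin{equation*}
\beta=C\big(T\sqrt{\kappa R}+e^{-cR^2}\big).
\end{equation*}
The function $w=e^{2\lambda\min\{n,R+1\}}$ satisfies $Gw\leq CRw$, and~\eqref{eqn:comm} holds for it with $z=C\sqrt R\,w$. For large $b$ we have $\kappa RT\leq1$. Gronwall's lemma then shows that $w(N)$, and hence $W_R(N)^2$, has mean at most $Ce^{2\lambda n}$ under both laws. By the Cauchy--Schwarz inequality, the two means of $W_R(N)$ differ by at most $C\sqrt\beta\,e^{\lambda n}\leq C\sqrt\beta\,(W(n)+1)$. For large $b$ and $R_0$, $\sqrt\beta$ is much smaller than $R^{-4}$. By Lemma~\ref{lem:drift}, the true block thus ends with
\begin{equation}\label{eqn:blockDrift}
\bbE\iprod{W_R(N)}\leq(1-cR^{-4})W(n)+C\sqrt\beta .
\end{equation}
This includes $n=\nb$, for which the comparison block applies no pulse.

Consider an auxiliary process in which $N$ is measured at the start of every block, without informing the controller, and which is killed if the result exceeds $R$. Let $x_j$ be the mean of $W_R(N)$ after $j$ blocks, with killed trajectories counted as zero. By~\eqref{eqn:blockDrift},
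\begin{equation*}
x_j\leq C(1-cR^{-4})^je^{\lambda R/2}+CR^4\sqrt\beta .
\end{equation*}
The probability of being killed at a given block is therefore at most $Ce^{-\lambda R/2}$. At the end of the stage, $x_{R^6}\leq Ce^{-cR^2}+CR^4\sqrt\beta$. Markov's inequality gives the bounds in (i) for the auxiliary process, with room to spare if $b$ is large.

It remains to remove the auxiliary measurements. Summed over its own readings, a block is a fixed channel. Its first part is $(\bbK\bbT)^T=\bbT^T\bbK^T$, where the superscripts are powers and
\begin{equation*}
\bbK\rho=\sum_y\bbM_y(\rho)=\tfrac12\big(e^{i\phi N}\rho e^{-i\phi N}+e^{-i\phi N}\rho e^{i\phi N}\big).
\end{equation*}
The map $\bbK$ multiplies $\bra{n}\rho\ket{n'}$ by $\cos((n-n')\phi)$. By A2 and~\eqref{eqn:gap}, $|\sin j\phi|\geq c_0j^{-\nu}$ for $j\geq1$. So if $\rho$ is supported on $N\leq R$, then $\bbK^T\rho$ is within $\sqrt{R+1}\,e^{-cR^2}$ of the diagonal part of $\rho$ in trace norm. Combining this with~\eqref{eqn:gentle}, we see that removing the auxiliary measurements one at a time, from the last to the first, changes the final mean state by at most $Ce^{-\lambda R/4}$ each time. There are $R^6$ of them, and (i) follows.
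\end{proof}

\subsection{Proof of the upper bound}
Take $R_1\geq R_0$ so large that $\nb+1\leq R_1^{2/3}\leq R_1/2$, and let $R_{i+1}=R_i^{3b}$. Put $\Lambda=\kappa^{-1/20}$, and let $S$ be the largest index with $R_S^b\leq\Lambda$. Then $R_S$ is at least a fixed positive power of $1/\kappa$, and Lemma~\ref{lem:stage} applies to $R_1,\ldots,R_S$. Set $\ell=R_S^{2/3}$.

A \emph{cascade} consists of an $R_1$-stage, then an $R_2$-stage, and so on up to $R_S$. It lasts at most $2\Lambda$ steps. The \emph{cost} of a sequence of steps is the sum of the infidelities at the ends of those steps.

\begin{lemma}\label{lem:cascade}
From any state, a cascade has mean cost at most $C+C\Lambda\,\bbP(N>\nb+1)$, where the probability refers to the initial state. From a state supported on $N\leq\ell$, it ends with
\begin{equation}\label{eqn:afterCascade}
\bbP(N\neq\nb)\leq C\kappa^{1/5},\qquad \bbP(N>\sqrt\ell)=O(\kappa^\infty).
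\end{equation}
\end{lemma}
\begin{proof}
Stage $i$ begins after at most $2R_i^{1/3}$ steps. If the initial state is supported on $N\leq R_i^{2/3}$, Lemma~\ref{lem:mom} shows that $\bbP(N>R_i/2)\leq C_pR_i^{-p/3}$ at that time, for every $p$. For $i=S$, Lemma~\ref{lem:stage}(i) and~\eqref{eqn:pinch} then give~\eqref{eqn:afterCascade}.

Suppose the initial state is supported on $N\leq\nb+1$. The same argument applies to every $i$, and the mean infidelity after stage $i$ is at most $2\delta(R_i)+C_pR_i^{-p/3}$. By Lemma~\ref{lem:stage}(ii) and~\eqref{eqn:pinch}, the mean cost is at most
\begin{equation*}
R_1^b+C_p\sum_{i<S}R_{i+1}^b\Big(\delta(R_{i+1})+\delta(R_i)+R_i^{-p/3}\Big).
\end{equation*}
The terms containing $\kappa^{1/4}$ add up to $O(\Lambda^2\kappa^{1/4})=o(1)$. The others form a convergent series when $p>9b^2$. So the mean cost is bounded. For a general initial state, apply~\eqref{eqn:pinch} with the projector on $N\leq\nb+1$.
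\end{proof}

A \emph{watch} applies no pulse. With $R=R_S$ and the corresponding $T$, it raises an alarm at the first step $t$ at which one of the following happens.
\begin{enumerate}
\item[W1] For one of the two signs and some step $j\leq t$ of the watch,
\begin{equation*}
\prod_{i=j}^t\frac{p_{\nb\pm1}(y_i)}{p_{\nb}(y_i)}\geq\frac1\kappa .
\end{equation*}
\item[W2] The watch has lasted a multiple of $T$ steps, and the estimate from the last $T$ readings differs from $\nb$.
\item[W3] The watch has lasted $H=\lfloor1/(4(2+\gamma)\kappa)\rfloor$ steps.
\end{enumerate}
The watch ends $d$ steps after the alarm. Rule W1 is Page's test~\cite{Page1954}. A \emph{cycle} is a watch followed by a cascade.

\begin{lemma}\label{lem:cycle}
Suppose the mean state at the start of a cycle satisfies~\eqref{eqn:afterCascade}. Then its mean length is at least $c/\kappa$, and
\begin{equation*}
\bbE[\mathrm{cost}]\leq(C_*\kappa L+C\kappa)\,\bbE[\mathrm{length}].
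\end{equation*}
Moreover $\bbP(N>\ell)=O(\kappa^\infty)$ at the end of the watch.
\end{lemma}
\begin{proof}
During the watch we may use the classical hidden Markov model. The last claim follows from~\eqref{eqn:Gp} and optional stopping. Indeed, from $N\leq\sqrt\ell$ the final mean of $(N+1)^p$ is at most $C_p\ell^{p/2}$, for every $p$.

Let $\vartheta$ be the length of the watch. While $N=\nb$, each product in W1 is a non-negative martingale of mean $1$, and it reaches $1/\kappa$ with probability at most $\kappa$. A jump occurs within $H$ steps with probability at most $\gamma\kappa H$. Using also~\eqref{eqn:hoef} and~\eqref{eqn:afterCascade}, we get $\bbP(\vartheta<H)\leq(2+\gamma)\kappa H+o(1)\leq\frac12$. Hence $\bbE\vartheta\geq c/\kappa$.

We need a crude bound for exceptional cases: from any level $n\leq R$, whatever the earlier readings, the remaining mean cost of the watch is at most $C\Lambda$. If $n\neq\nb$, rule W2 gives an alarm within $2T$ steps, except with probability $C\kappa RT$. By W3 the exception costs at most $C/\kappa$. The total is at most $CRT\leq C\Lambda$. If $n=\nb$, no cost is incurred until the next jump, and then the previous case applies.

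By~\eqref{eqn:afterCascade}, the case of an initial level other than $\nb$ therefore contributes $O(\kappa^{1/5}\Lambda)=o(1)$. Suppose the initial level is $\nb$. The probability that the first jump occurs during the watch and leads to $\nb\pm1$ is at most $\gamma_\pm\kappa\,\bbE\vartheta$. Until the following jump, the readings are independent with law $p_{\nb\pm1}$. The logarithm of the product in W1, started at the step of the jump, is then a random walk with bounded increments of mean $I_\pm$. By Wald's identity it reaches $L$ in mean time at most $L/I_\pm+C$. A second jump occurs before the watch ends with probability at most $C\kappa L$, and this contributes $O(\kappa L\Lambda)=o(1)$. Since $\kappa\vartheta\leq C$, the watch has mean cost at most $C_*\kappa L\,\bbE\vartheta+C$.

The same argument shows that $\bbP(N>\nb+1)\leq C\kappa^{1/5}$ at the end of the watch. By Lemma~\ref{lem:cascade}, the cascade has mean cost at most $C$. Both constants are $O(\kappa\,\bbE\vartheta)$.
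\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}(b)]
The feedback repeats the following \emph{epoch}: wait $\lceil\kappa^{-2}\rceil$ steps, run a cascade, and then run $\lceil\kappa^{-2}\rceil$ cycles. An epoch lasts at most $C\kappa^{-3}$ steps. The initial wait lets the damping recover the rare trajectories that have reached very large photon numbers.

Condition on everything before an epoch, and let $\rho$ be the state at its start. The chain~\eqref{eqn:G} is a branching process with immigration, in which one individual has $e^{-t}$ descendants on average at time $t$. Couple it to the stationary chain, using the same immigrants. After the wait, the law of $N$ is then within $e^{-1/\kappa}(\tr{\rho N}+\nth)$ of the geometric thermal law, which gives weight $O(\kappa^\infty)$ to $N>\ell$.

Define a modified epoch in which, before each cascade, one measures whether $N\leq\ell$ and resets the state to $\bar\rho$ if not. Every cycle then starts from a mean state satisfying~\eqref{eqn:afterCascade}. The modification does not increase $\bbP(N>\nb+1)$, so Lemma~\ref{lem:cycle} applies to each cycle. The modified epoch has mean length at least $c\kappa^{-3}$, while the wait and the first cascade cost at most $C\kappa^{-2}$. With $g=C_*\kappa L+C\kappa$ and a larger $C$, it therefore satisfies $\bbE[\mathrm{cost}-g\cdot\mathrm{length}]\leq0$.

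Now remove the modifications, from the last to the first. By~\eqref{eqn:gentle} and Lemma~\ref{lem:cycle}, each removal changes the joint state of the record and the cavity by $O(\kappa^\infty)$ in trace norm. The one following the wait changes it by an additional $Ce^{-1/(2\kappa)}(1+\tr{\rho N})$ at most. The number of removals and the length of the epoch are polynomial in $1/\kappa$. So the true epoch satisfies
\begin{equation*}
\bbE[\mathrm{cost}-g\cdot\mathrm{length}]\leq\kappa^4\,(1+\tr{\rho N})
\end{equation*}
for small $\kappa$. Summing over the epochs that begin before step $K$ gives
\begin{equation*}
\sum_{k=1}^Kf_k\leq g\,(K+C\kappa^{-3})+\kappa^4\sum_{k<K}\big(1+\bbE\,\tr{\rho_kN}\big).
\end{equation*}
By Lemma~\ref{lem:mom}, $\overline J\leq g+C\kappa^2$.
\end{proof}

\subsection{The ideal counter}
Let
\begin{equation*}
\sigma(n)=\sum_{j=\nb+1}^n\frac1j\ \text{ for }n>\nb,\qquad \sigma(n)=0\ \text{ for }n\leq\nb .
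\end{equation*}
Above the target, these are the weights of~\cite{Somaraju2011} without their terms $1/j^2$. From~\eqref{eqn:G},
\begin{equation}\label{eqn:Gsigma}
G\sigma(n)=\nth\mathbf 1_{\{n=\nb\}}-\mathbf 1_{\{n>\nb\}} .
\end{equation}

\begin{lemma}\label{lem:subharm}
The function $u(n,\alpha)=\bra{n}D_\alpha^\dagger\sigma(N)D_\alpha\ket{n}-\sigma(n)$ is non-negative and non-decreasing in $|\alpha|$.
\end{lemma}
\begin{proof}
As a function of $\alpha\in\bbC=\bbR^2$, it is smooth and rotation invariant, and it vanishes at $0$. Its second derivatives are obtained by taking double commutators of $\sigma(N)$ with $a^\dagger-a$ and with $i(a^\dagger+a)$. The sum of these two double commutators is diagonal, with entries
\begin{equation*}
4(j+1)\big(\sigma(j+1)-\sigma(j)\big)-4j\big(\sigma(j)-\sigma(j-1)\big)=4\cdot\mathbf 1_{\{j=\nb\}} .
\end{equation*}
Hence the Laplacian of $u(n,\cdot)$ is $4|\bra{\nb}D_\alpha\ket{n}|^2\geq0$. A radial subharmonic function is non-decreasing in the radius.
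\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:ideal}]
The photon number is now a classical controlled chain. It follows~\eqref{eqn:G} for a time $\kappa$, is observed to be $y_k$, and then moves to $j$ with probability $|\bra{j}D_{\alpha_k}\ket{y_k}|^2$. For $n<\nb$, let $h(n,\alpha)$ be the probability that the pulse $\alpha$ leads from $n$ to a level at least $\nb$. Expanding $D_\alpha$ gives, as $s=|\alpha|^2\to0$,
\begin{equation}\label{eqn:small}
\begin{aligned}
h(\nb-1,\alpha)&\sim\nb s,&\quad u(\nb-1,\alpha)&\sim\nb s^2/4,\\
h(\nb-j,\alpha)&\asymp s^j,&\quad u(\nb-j,\alpha)&\asymp s^{j+1}\qquad(2\leq j\leq\nb).
\end{aligned}
\end{equation}

We take time averages along any sequence $K\to\infty$ on which they all converge. Let $\pi_>$ and $\pi_<$ be the averaged probabilities of $N>\nb$ and $N<\nb$ in $\rho_k$, and let $J=\pi_>+\pi_<$. Let $U$ be the average of $\bbE\,u(y_k,\alpha_k)$. Lemma~\ref{lem:mom} holds for the ideal counter with the same proof, so $\bbE\iprod{\sigma(N)}$ is bounded in time. During one damping interval, the probabilities of $N=\nb$ and $N>\nb$ change by $O(\kappa)$. Averaging the increments of $\bbE\iprod{\sigma(N)}$ and using~\eqref{eqn:Gsigma}, we obtain
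\begin{equation}\label{eqn:balance}
\pi_>=\nth(1-J)+U/\kappa+O(\kappa).
\end{equation}

\emph{Lower bound.} Since $U\geq0$ and $J\geq\pi_>$, Equation~\eqref{eqn:balance} gives $J\geq\nth/(1+\nth)-C\kappa$.

Now let $\nth=0$. We may assume $J\leq2\sqrt{\nb\kappa}$, and then $U\leq\kappa(\pi_>+C\kappa)=o(\kappa)$. Damping carries probability into $\{N<\nb\}$ at an average rate of at least $(1-e^{-\nb\kappa})(1-J)$, and only pulses carry it out. So the average of $\bbE[h(y_k,\alpha_k);y_k<\nb]$ is at least $(1-o(1))\nb\kappa$.

Fix $\xi>0$. By~\eqref{eqn:small} there is $r>0$ such that $h^2\leq(4\nb+\xi)u$ for $n<\nb$ and $|\alpha|\leq r$. By Lemma~\ref{lem:subharm}, $h\leq1\leq C_\xi u$ for $n<\nb$ and $|\alpha|>r$. The Cauchy--Schwarz inequality gives
\begin{equation*}
(1-o(1))\nb\kappa\leq\sqrt{(4\nb+\xi)(\pi_<+C\kappa)\,U}+C_\xi U .
\end{equation*}
Therefore
\begin{equation*}
\tfrac14(J+2C\kappa)^2\geq(\pi_<+C\kappa)(\pi_>+C\kappa)\geq(1-o(1))\frac{\nb^2\kappa}{4\nb+\xi}.
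\end{equation*}
As $\xi$ is arbitrary, $J\geq(1-o(1))\sqrt{\nb\kappa}$.

\emph{Upper bound.} Let $s=2\sqrt{\kappa/\nb}$. Choose $|\alpha_k|^2=s$ if $y_k=\nb-1$, $|\alpha_k|^2=s^{2/3}$ if $y_k<\nb-1$, and $\alpha_k=0$ otherwise. Let $\pi_j$ be the averaged probability that $y_k=\nb-j$.

The average flows into and out of $\{N\leq\nb-j\}$ are equal, and damping contributes at most $\gamma_-\kappa$ to the inflow. For $j=1$ the pulses bring nothing in, so $\nb s\,\pi_1\leq(1+o(1))\gamma_-\kappa$. For $j\geq2$,
\begin{equation*}
c\,s^{2/3}\pi_j\leq\gamma_-\kappa+Cs\,\pi_1+Cs^{2/3}\sum_{2\leq i<j}\pi_i ,
\end{equation*}
so $\pi_j\leq C\kappa s^{-2/3}$ by induction. With~\eqref{eqn:small} this yields
\begin{equation*}
\pi_<\leq\sum_j\pi_j\leq(1+o(1))\frac{\gamma_-\kappa}{\nb s},\qquad U\leq(1+o(1))\frac{\gamma_-\kappa s}{4}.
\end{equation*}
By~\eqref{eqn:balance} and the choice of $s$,
\begin{equation*}
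J\leq\frac{\nth}{1+\nth}+(1+o(1))\Big(\frac\kappa s+\frac{\nb s}{4}\Big)=\frac{\nth}{1+\nth}+(1+o(1))\sqrt{\nb\kappa}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
Theorem~\ref{the:ideal} cannot be seen in a Galerkin approximation of fixed size. There, a small constant pulse applied whenever $y_k\neq\nb$ returns the finite chain to the target in bounded mean time, and $\overline J=O(\kappa)$ at any temperature.
\end{remark}

\begin{remark}
The lower bound of Theorem~\ref{the:ideal} also applies to the weak measurement if the pulses are bounded and each is given an independent uniform phase that the controller does not use afterwards. The populations then form a classical chain, and a controller with an ideal counter can simulate the readings. Control of the phases of the pulses is thus essential in Theorem~\ref{the:main}(b).
\end{remark}

\section{Conclusion}
Under A1 and A2, the best long-run infidelity of the damped photon box on the full Fock space is $(C_*+o(1))\kappa\ln(1/\kappa)$. The constant depends only on the two jump rates at the target and on how well one reading reveals each jump. It therefore gives a criterion for comparing settings of $\theta$ and $\phi$ when the damping is weak. With bounded pulses, a projective photon counter applied at every step cannot match this performance, because it destroys the coherence that the pulses need in order to remove photons.

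The results are asymptotic. The feedback of Theorem~\ref{the:main}(b) was designed for the proof, and the constant in its remainder is large. The proof of the lower bound uses only $0<I_\pm<\infty$, but we do not know whether that bound is attained when A2 fails, for instance when $\phi/\pi$ is rational. Nor do we know whether the one-step Lyapunov feedback laws of~\cite{Somaraju2011,Amini2013} attain it.

\begin{thebibliography}{16}

\bibitem{Haroche2006}
S.~Haroche, J.-M. Raimond, Exploring the Quantum: Atoms, Cavities and Photons, Oxford University Press, 2006.

\bibitem{Mirrahimi2009}
M.~Mirrahimi, I.~Dotsenko, P.~Rouchon, Feedback generation of quantum Fock states by discrete QND measures, in: 48th IEEE Conference on Decision and Control, 2009, pp. 1451--1456.

\bibitem{Dotsenko2009}
I.~Dotsenko, M.~Mirrahimi, M.~Brune, S.~Haroche, J.-M. Raimond, P.~Rouchon, Quantum feedback by discrete quantum nondemolition measurements: towards on-demand generation of photon-number states, Physical Review A 80 (2009) 013805.

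\bibitem{Sayrin2011}
C.~Sayrin et al., Real-time quantum feedback prepares and stabilizes photon number states, Nature 477 (2011) 73--77.

\bibitem{Amini2013}
H.~Amini, R.~Somaraju, I.~Dotsenko, C.~Sayrin, M.~Mirrahimi, P.~Rouchon, Feedback stabilization of discrete-time quantum systems subject to non-demolition measurements with imperfections and delays, Automatica 49 (2013) 2683--2692.

\bibitem{Cardona2020}
G.~Cardona, A.~Sarlette, P.~Rouchon, Exponential stabilization of quantum systems under continuous non-demolition measurements, Automatica 112 (2020) 108719.

\bibitem{Liang2025}
W.~Liang, K.~Ohki, F.~Ticozzi, Exploring the robustness of stabilizing controls for stochastic quantum evolutions, SIAM J. Control Optim. (2025).

\bibitem{Liang2026}
W.~Liang, J.~Zhang, G.~Guo, D.~Dong, Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial, arXiv:2609.06111 (2026).

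\bibitem{Somaraju2011}
R.~Somaraju, M.~Mirrahimi, P.~Rouchon, Semi-global approximate stabilization of an infinite dimensional quantum stochastic system, arXiv:1103.1732 (2011).

\bibitem{Silveira2015}
H.~B. Silveira, P.~S. Pereira da Silva, P.~Rouchon, Stabilization of photon-number states via single-photon corrections: a first convergence analysis under an ideal set-up, arXiv:1503.06933 (2015).

\bibitem{Page1954}
E.~S. Page, Continuous inspection schemes, Biometrika 41 (1954) 100--115.

\bibitem{Lorden1971}
G.~Lorden, Procedures for reacting to a change in distribution, Ann. Math. Statist. 42 (1971) 1897--1908.

\bibitem{Khasminskii1996}
R.~Khasminskii, O.~Zeitouni, Asymptotic filtering for finite state Markov chains, Stochastic Process. Appl. 63 (1996) 1--10.

\bibitem{Porotti2022}
R.~Porotti, A.~Essig, B.~Huard, F.~Marquardt, Deep reinforcement learning for quantum state preparation with weak nonlinear measurements, Quantum 6 (2022) 747.

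\bibitem{Wilde2017}
M.~M. Wilde, Quantum Information Theory, 2nd edition, Cambridge University Press, 2017.

\bibitem{Mahler1953}
K.~Mahler, On the approximation of $\pi$, Indag. Math. 15 (1953) 30--42.

\end{thebibliography}
\end{document}
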